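# Optimal Here-and-Now Decisions in Convex Two-Stage Optimization with Covariate Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much data is needed to choose the first-stage decision of a two-stage problem whose recourse adapts to a covariate. Costs are bounded, convex and Lipschitz on bounded domains, and a first-stage decision is judged by its cost under optimal recourse. With $N$ joint samples, $K$ covariate values and $n$ recourse variables, the minimax regret is of exact order

$$\min\Big\{1,\ \sqrt{K/N},\ \sqrt{nK/(N\log eK)},\ \big(K/(N\log eK)\big)^{1/4}\Big\}.$$

This holds in every first-stage dimension if $N\le K^{2-\omega}$ for a fixed $\omega>0$, and a stochastic gradient method then attains it. For larger $N$ it holds if the first-stage dimension is at most $\sqrt K/\log 3N$. With few recourse variables, the first stage can thus be learned before any good recourse plan can. The proof rests on a Harnack inequality for randomized sample average formulations at complex sample sizes.

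## 1 Introduction

A decision maker selects $z_0\in Z_0\subseteq\mathbb R^{n_0}$, sees a covariate $\tilde\xi'$, and responds with a recourse decision $z\in Z\subseteq\mathbb R^n$. Only then is the outcome $\tilde\xi$ revealed and the cost $\ell_0(z_0)+\ell(z_0,z,\tilde\xi)$ paid. If $M$ is the joint law of $(\tilde\xi',\tilde\xi)$, the best expected cost is

$$v^\star=\min_{z_0\in Z_0,\ z(\cdot)}\ \ell_0(z_0)+\mathbb E_M\big[\ell(z_0,z(\tilde\xi'),\tilde\xi)\big],\tag{1}$$

where $z(\cdot)$ ranges over measurable plans with values in $Z$. This is the problem of Van Parys and Bennouna (2022). They learn both stages from data by adding noise to the covariates, and they observe that their formulation suffers from the curse of dimensionality. They also note that in many applications only $z_0$ has to be committed to. We ask how much of the statistical difficulty remains when $z_0$ is all that is wanted.

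**Example 1.1** (Capacity Planning)**.** *A firm installs capacities $z_0$. Each morning it receives one of $K$ forecasts and sets $n$ production levels before demand is known. Its production rule can be retrained for years as data accumulate. The investment must be made once, from the data available today.*

**Assumption 1.2** (Convexity and Scale)**.** *The sets $Z_0$ and $Z$ are nonempty compact convex subsets of the Euclidean unit balls. The cost $\ell_0$ is convex and $1$-Lipschitz. The cost $\ell$ takes values in $[-1,1]$, is measurable in $\xi$, and is jointly convex and $1$-Lipschitz in $(z_0,z)$.*

The outcome space $\Xi$ is any standard Borel space. We assume no curvature, margin or parametric model.

**Decomposition** For a law $P$ on $\Xi$ let $Q(z_0;P)=\min_{z\in Z}\mathbb E_P[\ell(z_0,z,\tilde\xi)]$. Write $P_{\xi'}$ for the conditional law of the outcome. Then $v^\star=\min_{Z_0}F$, where

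$$F(z_0)=\ell_0(z_0)+\mathbb E\big[Q(z_0;P_{\tilde\xi'})\big].\tag{2}$$

We call $F(z_0)-v^\star$ the regret of $z_0$.

**Data-Driven Formulations** A formulation knows the costs and sees $N$ independent draws from $M$. Until Section 4 the covariate takes values in $\{1,\dots,K\}$ with arbitrary unknown probabilities.

Any formulation that returns a complete plan has worst-case excess cost at least of order $\min\{1,\sqrt{K/N}\}$. Indeed, the case $Z=[-1,1]$, $\xi=\pm1$, $\ell=-z\xi$ is binary classification on $K$ points (Devroye et al. 1996, Chapter 14). The rate for the first stage alone turns out to be

$$\mathcal R=\min\left\{1,\ \sqrt{\frac KN},\ \sqrt{\frac{nK}{N\log eK}},\ \Big(\frac{K}{N\log eK}\Big)^{1/4}\right\}.\tag{3}$$

### 1.1 Related Work

Van Parys and Bennouna (2022) prove consistency and asymptotic out-of-sample guarantees for (1). Their guarantees concern an explicit plan and are therefore subject to the barrier above. Conditional stochastic optimization treats nested objectives when the outcome can be resampled at a given covariate (Hu et al. 2020). Smith and Ruszczyński (2026) work with joint samples and learn the conditional expectation in a function class.

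The closest sharp results concern particular scalar functionals. Valiant and Valiant (2011) and Jiao et al. (2018) estimate an $L_1$ distance at the rate $\sqrt{K/(N\log N)}$. This is essentially the value $v^\star$ in the classification example. Han et al. (2019), following Lepski et al. (1999), obtain the nonparametric counterpart. These estimators approximate a known function of one or two parameters by polynomials. In (2), the function $Q$ depends on a whole conditional law, and the estimate must also be optimized over $z_0$. Kong et al. (2019) show that optimal values can be easier to learn than policies in linear contextual bandits.

Extrapolation in the sample size or noise level goes back to Good and Toulmin (1956) and Cook and Stefanski (1994); see also Orlitsky et al. (2016). Gupta et al. (2021) differentiate in the noise level to debias the in-sample cost of a learned policy under linear objectives.

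Our random weights are a Poisson version of the Bayesian bootstrap (Rubin 1981). Our linear tilt is the objective perturbation of Chaudhuri et al. (2011). Areces et al. (2026) analyze tilted sample averages by a change of variables whose Jacobian involves at most $n$ observations at a time. We use that device in Theorem 2.3.

### 1.2 Contributions

All results are under Assumption 1.2.

1. **The minimax rate.** If $N\le K^{2-\omega}$ or $n_0\log 3N\le\sqrt K$, the minimax regret is of order $\mathcal R$, with constants depending only on $\omega$ (Theorems 3.3 and 3.4). The same rate governs the estimation of $v^\star$ and the least conservatism of an out-of-sample guarantee. For large $K$ and small $\epsilon\ge K^{-1/3}$, the sample complexity of regret $\epsilon$ is therefore of order
$$\frac K{\epsilon^2}\,\min\Big\{1,\ \frac{n}{\log K},\ \frac1{\epsilon^2\log K}\Big\}.$$
This is of smaller order than $K/\epsilon^2$ exactly when $\min\{n,\epsilon^{-2}\}=o(\log K)$.

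2. **An algorithm.** For $N\le K^{2-\omega}$ the rate is attained, whatever $n_0$, by at most $K$ stochastic gradient steps. Each step solves at most one weighted sample average problem in $n$ variables.

3. **Extrapolation that preserves positivity.** Signed combinations of convex formulations are not convex, so an accurate estimate of $F$ need not have useful gradients. We construct a signed mixture of small randomized formulations under which the *law* of a Benders cut, evaluated at any point, is a probability measure. That law is within a factor of three of a mixture based on a larger sample (Theorem 2.4).

Section 4 derives the exact rate for continuous covariates under an averaged smoothness condition. It also shows a polynomial saving in $K$ for equally likely covariates at fixed accuracy.

### 1.3 Notation

The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise. For a measure $X$ we write $Xf=\int f\,dX$. The variation measure of a complex measure $\Lambda$ is $|\Lambda|$, and its total variation is $\|\Lambda\|$. Vector norms are Euclidean unless marked.

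## 2 Regularized Cuts

In this section $P$ and $z_0\in Z_0$ are fixed, and $Q=Q(\cdot\,;P)$.

### 2.1 Regularization

For upper bounds we may assume that each $\ell(\cdot,\cdot,\xi)$ is convex, $1$-Lipschitz and $C^2$ on all of $\mathbb R^{n_0+n}$. We may also assume that each of its tangent planes is bounded in absolute value by $7/2$ on $Z_0\times\{0\}$.

To see this, extend the cost by $p\mapsto\min_{p'\in Z_0\times Z}\{\ell(p',\xi)+\|p-p'\|\}$. A supporting plane at $p$ agrees with $\ell$ at a minimizing $p'$, so it is bounded by $1+\sqrt5$ on $Z_0\times\{0\}$. Now mollify at a small radius $\eta$ and divide by $1+\eta$. Costs change by at most $2\eta$. None of our bounds depends on second derivatives, so $\eta$ can be arbitrarily small.

We randomize the sample average formulation in two ways. For a *sample size* $\theta>0$, let

$$X=\sum_{i\le\Pi}w_i\delta_{\xi_i},$$

where $\Pi$ is Poisson with mean $\theta$, the $w_i$ are exponential with mean $1/\theta$, and $\xi_i\sim P$. For a *target size* $S>0$, let $(y_0,y)\in\mathbb R^{1+n}$ be centered Gaussian with covariance $\sigma_S^2I$ and density $\varphi_S$, where

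$$\sigma_S^2=100\,\big(S^{-2}+(nS)^{-1}\big).$$

All these variables are independent. Put

$$\Psi(u)=\min_{z\in Z}\{X\ell(u,z,\cdot)-y\cdot z\}-y_0 .$$

The minimizer $\hat z$ at $u=z_0$ is almost surely unique, because a finite convex conjugate is differentiable almost everywhere. Define the cut

$$\mathsf c(u)=\Psi(z_0)+X\nabla_{z_0}\ell(z_0,\hat z,\cdot)\cdot(u-z_0).$$

Joint convexity and optimality of $\hat z$ give $\mathsf c\le\Psi$. Let $\mu^u_{\theta,S}$ be the law of $\mathsf c(u)$ for $u\in Z_0$, and abbreviate $\mu^u_S=\mu^u_{S,S}$.

**Lemma 2.1.** *For all $S>0$ and $u\in Z_0$, both $\int(t-Q(u))_+\,d\mu_S^u(t)$ and $\int|t-Q(z_0)|\,d\mu_S^{z_0}(t)$ are at most $C(S^{-1/2}+\sqrt n/S)$.*

*Proof.* Fix the weights $w$. Projected online gradient descent on the functions $w_i\ell(z_0,\cdot,\xi_i)$, with step $2/\|w\|$, has regret at most $2\|w\|$. Its $i$th iterate is independent of $\xi_i$. Hence

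$$\mathbb E\min_{z\in Z}\sum_iw_i\ell(z_0,z,\xi_i)\ge\|w\|_1Q(z_0)-2\|w\|.\tag{4}$$

At $\theta=S$ we have $\mathbb E\|w\|_1=1$ and $\mathbb E\|w\|^2=2/S$. Thus $\mathbb E\,\mathsf c(z_0)\ge Q(z_0)-2\sqrt{2/S}-\sqrt n\sigma_S$.

Evaluating the objective in $\Psi(u)$ at a minimizer for $Q(u)$ gives $\mathbb E(\mathsf c(u)-Q(u))_+\le\sqrt{2/S}+2\sigma_S$. This is the first claim. The second follows from $|t|=2t_+-t$. □

### 2.2 Complex Sample Sizes

The points $(w_i,\xi_i)$ form a Poisson process with intensity

$$\Lambda_\theta(dw,d\xi)=\theta^2e^{-\theta w}\,dw\,P(d\xi).$$

This is a finite complex measure whenever $\operatorname{Re}\theta>0$. For any finite complex measure $\Lambda$ on $\mathbb R_+\times\Xi$ define

$$\mathbb E_\Lambda[\Phi(X)]=e^{-\Lambda(\mathbb R_+\times\Xi)}\sum_{k\ge0}\frac1{k!}\int\Phi\Big(\sum_{i\le k}w_i\delta_{\xi_i}\Big)\,d\Lambda^k .$$

Expanding the series gives three rules:

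$$\begin{gathered}\mathbb E_{\Lambda_1+\Lambda_2}[\Phi(X)]=\mathbb E_{\Lambda_1}\mathbb E_{\Lambda_2}[\Phi(X_1+X_2)],\qquad \mathbb E_\Lambda[e^{Xh}]=\exp\int(e^{wh(\xi)}-1)\,d\Lambda,\\ |\mathbb E_\Lambda[\Phi]|\le e^{2\|\Lambda'\|}\,\mathbb E_{\Lambda'}[|\Phi|]\quad\text{if }|\Lambda|\le\Lambda'.\end{gathered}\tag{5}$$

Using $\mathbb E_{\Lambda_\theta}$ in place of the expectation over $X$ extends $\mu^u_{\theta,S}$ to a complex measure of total mass one. Its value on each Borel set is analytic in $\operatorname{Re}\theta>0$.

The last rule in (5) bounds this measure by an exponential of the sample size. We will replace the sample size in that exponent by $n$. For a large absolute constant $b_0$, call $(\theta,S,S')$ *admissible* if

$$0<S'\le S/2,\qquad \frac{\operatorname{Re}\theta}{S'}\ge\max\Big\{b_0,\ \frac{|\theta|^2}{(\operatorname{Re}\theta)^2}\Big\}.$$

**Lemma 2.2.** *Let $(\theta,S,S')$ be admissible, and let $g:\Xi\to\mathbb R^{n+1}$ be measurable with $\|g\|\le4$. Then for every $x\in\mathbb R^{n+1}$,*

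$$\big|\mathbb E_{\Lambda_\theta}[\varphi_S(x+Xg)]\big|\le(CS/S')^{n+1}\,\mathbb E_{\Lambda_{S'}}[\varphi_{S'}(x+Xg)].$$

*Proof.* See Appendix A. □

**Theorem 2.3** (Harnack Inequality)**.** *If $(\theta,S,S')$ is admissible and $u\in Z_0$, then*

$$|\mu^u_{\theta,S}|\le(CS/S')^{n+1}\,(|\theta|/S')^{2n}\,\mu^u_{S'}.$$

*Proof.* First replace the constraint $z\in Z$ by a penalty $\chi$. Take $\chi(z)$ to be $\eta\|z\|^2$ plus a mollification of $\operatorname{dist}(z,Z)^2/\eta$ at radius $\eta$. Then $f=\chi+X\ell(z_0,\cdot,\cdot)$ is strongly convex, and $\nabla f$ is a diffeomorphism of $\mathbb R^n$.

The minimizer equals $z$ and $\mathsf c(u)$ equals $t$ exactly when $(y_0,y)=x_{z,t}+Xg_z$, where

$$x_{z,t}=(\chi-z\cdot\nabla\chi-t,\ \nabla\chi),\qquad g_z=(\ell-z\cdot\nabla_z\ell+(u-z_0)\cdot\nabla_{z_0}\ell,\ \nabla_z\ell).$$

Here $\chi$ is evaluated at $z$ and $\ell$ at $(z_0,z,\cdot)$. The first coordinate of $g_z$ is a tangent plane evaluated at $(u,0)$, so $\|g_z\|\le4$. Changing variables, $\mu^u_{\theta,S}$ has density

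$$t\mapsto\int_{\mathbb R^n}\mathbb E_{\Lambda_\theta}\big[\varphi_S(x_{z,t}+Xg_z)\det\nabla^2f(z)\big]\,dz.\tag{6}$$

Fubini's theorem applies because the same expression with $|\Lambda_\theta|$ is a probability density.

We have $\nabla^2f=\nabla^2\chi+\sum_iw_i\nabla_z^2\ell(z_0,z,\xi_i)$, and all these matrices are positive semidefinite. By the Cauchy–Binet formula, the determinant is a polynomial in $w$ of degree at most $n$ with nonnegative coefficients. Group its monomials by the set $Y$ of points they involve. This gives $\det\nabla^2f=\sum_YD_z(Y)$, where $D_z(Y)\ge0$ depends only on the points in $Y$, and $Y$ has at most $n$ points.

Identify $Y$ with its weighted sum of point masses. By symmetry in the series defining $\mathbb E_{\Lambda_\theta}$, the integrand of (6) equals

$$\sum_{k=0}^n\frac1{k!}\int D_z(Y)\,\mathbb E_{\Lambda_\theta}\big[\varphi_S(x_{z,t}+Yg_z+Xg_z)\big]\,d\Lambda_\theta^k(Y).$$

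Apply Lemma 2.2 to the inner term, and use $|\Lambda_\theta|\le(|\theta|/S')^2\Lambda_{S'}$ for the outer integral. Apart from the factor in the statement, the result is the same expansion for $\mu^u_{S'}$. This proves the penalized case.

As $\eta\downarrow0$, the penalized values converge to the constrained value. The minimizers converge whenever the constrained minimizer is unique. Hence $\mathsf c(u)$ converges almost everywhere, and the inequality passes to the limit when tested against bounded continuous functions. □

### 2.3 Extrapolation

Put $S_i=2^{-i}S$ and $p_i=\frac78\,8^{-i}$ for $i\ge0$. Define the probability measure $\bar\mu^u=\sum_ip_i\,\mu^u_{S_i}$.

**Theorem 2.4** (Positive Extrapolation)**.** *There is an absolute constant $C_1\ge1$ with the following property. Let $\nu\ge2C_1n$ be an integer, $R=\nu/(C_1n)$, and $x_l=R(1+l/\nu)$ for $l=1,\dots,\nu$. There are real weights $a_l$, depending only on $(n,\nu)$, with $\sum_la_l=1$ and $\sum_l|a_l|\le22^\nu$, such that for all costs, $P$, $S$, $z_0$ and $u$,*

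$$\tfrac13\,\bar\mu^u\ \le\ \sum_{i\ge0}\sum_{l=1}^\nu p_i\,a_l\,\mu^u_{S_i/x_l,\,S_i}\ \le\ 3\,\bar\mu^u .$$

Every sample size in the middle expression is at most $S/R$.

*Proof.* Fix a Borel set $E$, drop the superscript $u$, and put

$$h(x)=x^{-12n-20}\mu_{S/x,S}(E),\qquad B(x)=\prod_{l=1}^\nu\frac{x_l-x}{x_l+x-1}.$$

On $\operatorname{Re}x\ge1/2$ we have $\|\Lambda_{S/x}\|=S/\operatorname{Re}x\le2S$, so $h$ is bounded there. On the boundary line $|B|=1$. Also $0<B(1)\le e^{-\nu/(2R)}$.

Apply the residue theorem to $B(1)h(x)/\big(B(x)x(x-1)\big)$ on this half-plane. Since $\int_{\mathbb R}(1/4+t^2)^{-1}dt=2\pi$, we obtain

$$\Big|h(1)-\sum_lc_lh(x_l)\Big|\le e^{-\nu/(2R)}\sup_{\operatorname{Re}x=1/2}|h(x)|,\qquad c_l=\frac{-B(1)}{B'(x_l)x_l(x_l-1)}.\tag{7}$$

The nodes have spacing $R/\nu$ and lie in $[R,2R]$ with $R\ge2$. Therefore

$$\sum_l|c_l|\le\sum_l\frac{2(4\nu)^{\nu-1}}{(l-1)!\,(\nu-l)!}=\frac{2(8\nu)^{\nu-1}}{(\nu-1)!}\le\frac{22^\nu}4 .$$

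On the line, $\theta=S/x$ satisfies $\operatorname{Re}\theta=S/(2|x|^2)$ and $|\theta|/\operatorname{Re}\theta=2|x|$. Choose $j\ge1$ with $8b_0|x|^4\le2^j<16b_0|x|^4$. Then $(\theta,S,S_j)$ is admissible, and Theorem 2.3 gives

$$|h(x)|\le|x|^{-12n-20}(C2^j)^{3n+1}\mu_{S_j}(E)\le C^n16^{-j}\mu_{S_j}(E).$$

Since $\nu/(2R)=C_1n/2$, a large $C_1$ makes the bound in (7) at most $\frac12\sum_{j\ge1}16^{-j}\mu_{S_j}(E)$.

Apply this with each $S_i$ in place of $S$, and sum with weights $p_i$. Put $a_l'=c_lx_l^{-12n-20}$. Because $\sum_{i<k}p_i16^{-(k-i)}\le p_k$,

$$\Big|\bar\mu(E)-\sum_{i,l}p_ia'_l\,\mu_{S_i/x_l,S_i}(E)\Big|\le\tfrac12\bar\mu(E).$$

Taking $E=\mathbb R$ shows that $\sum_la'_l\in[\frac12,\frac32]$. Dividing the $a_l'$ by this sum gives the weights. □

## 3 Extrapolated Formulations

### 3.1 Stochastic Cuts

Call a random affine function $\mathsf c$ an *$\epsilon$-cut at $z_0$* if

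$$\mathbb E\,\mathsf c(z_0)\ge Q(z_0)-\epsilon\qquad\text{and}\qquad\mathbb E\,\mathsf c(u)\le Q(u)+\epsilon\quad\text{for all }u\in Z_0 .$$

Its *second moment* is $\mathbb E[\mathsf c(z_0)^2+\|\nabla\mathsf c\|^2]$. Fix an integer $L\ge1$ and define

$$\beta(t)=\min\Big\{t^{-1/2},\ \sqrt{n/(tL)}+\sqrt n/t\Big\},\qquad\varepsilon(\lambda)=\min\Big\{\lambda^{-1/2},\ \sqrt{n/(\lambda L)},\ (\lambda L)^{-1/4}\Big\}.$$

Each is a concave increasing function of the reciprocal of its argument, and $t\beta(t)$ is nondecreasing.

**Proposition 3.1** (Fixed Sample Size)**.** *From $m\ge0$ independent draws of $P$, and by solving at most one problem in $z$, one can compute a $C\beta(m+1)$-cut $\mathsf c^{(m)}$ with second moment at most $Ce^L$.*

*Proof.* For $m=0$ return zero. Otherwise let $\nu=\lfloor\min\{m,L\}/8\rfloor$.

If $\nu<2C_1n$, return the cut of the ordinary sample average, with equal weights and no tilt. By (4) it is a $2m^{-1/2}$-cut. In this case $m^{-1/2}\le C\beta(m+1)$.

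If $\nu\ge2C_1n$, take $R$ and $a_l$ from Theorem 2.4 and set $S=Rm/8$. Then $S\ge n$ and $S^{-1/2}\le C\beta(m+1)$. Draw $i$ with probability $p_i$ and $l$ with probability $|a_l|/\|a\|_1$. Form the cut of Section 2.1 with sample size $\theta=S_i/x_l\le m/8$ and target size $S_i$. Multiply it by $\|a\|_1\operatorname{sign}a_l$.

The expectation of the result at $u$ is the mean of the mixture in Theorem 2.4. That mixture is a probability measure bounded by $3\bar\mu^u$. By Lemma 2.1, both cut inequalities hold with error

$$3\sum_ip_i\,C\,2^iS^{-1/2}\le CS^{-1/2}.$$

Positivity is essential here, since Lemma 2.1 controls only the upper tail when $u\ne z_0$.

To use only $m$ observations, put them in random order and keep at most the first $m$ Poisson points. Before multiplication, this changes $\mathsf c(u)$ by at most $5\|w\|_1\mathbf 1\{\Pi>m\}$. The mean of that quantity is $5\,\mathbb P(\Pi\ge m)\le5(e/8)^m\le5e^{-m}$. The added error is thus at most $5\cdot22^{m/8}e^{-m}\le C\beta(m+1)$.

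Given $i$, the second moment before multiplication is at most $C4^i$. The total is at most $C\,22^{2\nu}\le Ce^L$. □

The expected number $\lambda$ of observations at a covariate value is unknown and may be less than one. A second extrapolation handles this.

**Proposition 3.2** (Unknown Sample Size)**.** *Suppose two independent samples from $P$ are given, each of Poisson size with mean $\lambda$. Without knowing $\lambda$, and by solving at most one problem in $z$, one can compute a $C\varepsilon(\lambda)$-cut with second moment at most $Ce^{18L}$.*

*Proof.* Let $\mathrm j_m$ be the spherical Bessel functions. The power series of $\mathrm j_m$ starts at degree $m$. Taking absolute values of its coefficients gives the modified function $\mathrm i_m$. For $x>0$,

$$\sum_{m\ge0}(2m+1)\mathrm j_m(x)^2=1,\qquad\sum_{m\ge0}\mathrm j_m(x)^2=\frac{\operatorname{Si}(2x)}{2x}\le\frac1x,\qquad\sum_{m\ge0}(2m+1)\mathrm i_m(x)=e^x$$

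(Abramowitz and Stegun 1964, 10.1.50, 10.1.52 and 10.2.36). Write

$$W_m(\lambda)=(2m+1)\mathrm j_m(\sqrt{\lambda L})^2=\sum_{k\ge m}d_{mk}\lambda^k,\qquad\phi_m(J)=\sum_{k\ge m}d_{mk}\,J(J-1)\cdots(J-k+1).$$

Then $\phi_m(J)=0$ for $m>J$, $\sum_m\phi_m(J)=1$, and $\|\phi(J)\|_1\le e^{2\sqrt{LJ}}$. If $J$ is Poisson with mean $\lambda$, then $\mathbb E\phi_m(J)=W_m(\lambda)$.

Let $J$ and $J'$ be the two sample sizes. Cuts are computed from the first sample, and $J'$ selects the method.

* If $J'\ge L$, return $\mathsf c^{(J)}$. Since $\mathbb E(J+1)^{-1}\le1/\lambda$, Jensen's inequality bounds the error by $C\beta(\lambda)$.
* If $J'<L$, draw $m$ with probability proportional to $|\phi_m(J)|$ and return $\|\phi(J)\|_1\operatorname{sign}(\phi_m(J))\,\mathsf c^{(m)}$. The expectation is the convex combination $\sum_mW_m\,\mathbb E\mathsf c^{(m)}$. Since $\sum_mW_m/(m+1)\le2/\sqrt{\lambda L}$, the error is at most $C\beta(\sqrt{\lambda L})$.

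The first case has probability at most $\lambda/L$, and the second at most $L\,\mathbb E(J'+1)^{-1}\le L/\lambda$. By monotonicity of $t\beta(t)$, the overall error is at most $C\beta(\max\{\lambda,\sqrt{\lambda L}\})\le C\varepsilon(\lambda)$.

Finally, $4\sqrt{LJ}\le16L+J/4$, so

$$\mathbb P(J'<L)\,\mathbb E\|\phi(J)\|_1^2\le e^{L-(1-e^{-1})\lambda}\,e^{16L+(e^{1/4}-1)\lambda}\le e^{17L}.$$

This gives the second moment bound. □

### 3.2 Computation

We feed these cuts to the stochastic gradient method of Nemirovski et al. (2009). Following Lan et al. (2012), we average their values to estimate the cost. Frequent covariate values are first split, so that no observation is used twice.

**Algorithm 1:** Extrapolated Stochastic Gradient Descent

**Initialization:** Given $\omega\in(0,1/2]$, set $L=\lceil\omega\log(K)/144\rceil$, $T=\lceil K^{1-\omega/4}\rceil$ and $r=\lceil4/\omega\rceil$. Choose $z_0^1\in Z_0$.

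1. Let $J_k^0$ count the covariate value $k$ among the first $N_0=\lfloor N/4\rfloor$ observations, and put $q_k=1+\lfloor KJ_k^0/N\rfloor$. Give each remaining observation with covariate $k$ an independent uniform label in $\{1,\dots,q_k\}$. A value together with a label is a *cell*.
2. Reserve $T$ observations as queries. From the rest form $r$ pairs of disjoint samples, with independent Poisson sizes of mean $N/(8r)$. If the data run out, return a minimizer and the minimum of $\ell_0$.

**for** $t=1,\dots,T$ **do**

* Suppose query $t$ is the $j$th query in its cell. If $j\le r$, compute $\mathsf c_t$ at $z_0^t$ by Proposition 3.2, using the part of pair $j$ that lies in this cell. Otherwise put $\mathsf c_t=0$.
* Put $G_t=\ell_0'(z_0^t)+\nabla\mathsf c_t$, where $\ell_0'$ is a subgradient of norm at most one. Let $z_0^{t+1}$ be the projection of $z_0^t-G_t/\sqrt T$ onto $Z_0$.

**return** $\hat z_0=\frac1T\sum_tz_0^t$ and $\hat v=\frac1T\sum_t[\ell_0(z_0^t)+\mathsf c_t(z_0^t)]$.

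### 3.3 Out-of-Sample Performance

**Theorem 3.3.** *Let Assumption 1.2 hold and fix $\omega\in(0,1/2]$. Suppose that (a) $N\le K^{2-\omega}$, or (b) $n_0\log3N\le\sqrt K$. There is a formulation $(\hat z_0,\hat v)$ such that, for every $M$,*

$$\mathbb E[F(\hat z_0)-v^\star]+\mathbb E|\hat v-v^\star|\le C\mathcal R .$$

*Moreover, with probability at least $1-CK^{-\omega/5}$,*

$$F(\hat z_0)\ \le\ \hat v+C\mathcal R\ \le\ v^\star+2C\mathcal R .$$

*The constant depends only on $\omega$. In case (a), either Algorithm 1 or simply minimizing $\ell_0$ achieves these bounds.*

*Proof.* Constants in this proof may depend on $\omega$. If $N<K/\log eK$, then $\mathcal R=1$. If $K$ is bounded, then so is $N$ under either hypothesis, and $\mathcal R\ge c$. In both situations minimizing $\ell_0$ suffices. We may thus assume that $K$ is large and $N\ge K/\log eK$. Then $\mathcal R\ge\sqrt{K/(N\log eK)}$.

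*Case (a).* We have $T\le N/4$, so the data run out with probability at most $e^{-cN}$. That event contributes negligibly. We therefore analyze the algorithm with an unlimited supply of observations in step 2.

Given the counts $J_k^0$, there are at most $2K$ cells. The parts of the Poisson samples lying in different cells are independent. By Jensen's inequality, the cell probabilities $p$ satisfy

$$\sum_{\text{cells}}p\,\varepsilon\big(Np/(8r)\big)\le\varepsilon\big(N/(16rK)\big)\le C\mathcal R .$$

Let $\pi_t$ be the total probability of the cells queried at least $r$ times before step $t$. Let $\mathbb E_t$ denote expectation given the counts and everything used before step $t$. Every other cell still has an unused pair, so Proposition 3.2 gives

$$\begin{aligned}\ell_0(z_0^t)+\mathbb E_t\mathsf c_t(z_0^t)&\ge F(z_0^t)-C\mathcal R-\pi_t,\\ \ell_0(z_0^\star)+\mathbb E_t\mathsf c_t(z_0^\star)&\le v^\star+C\mathcal R+\pi_t,\end{aligned}\tag{8}$$

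where $z_0^\star$ minimizes $F$.

To bound $\pi_t$, let $P'_k$ be the probability of the value $k$. We have $q_k\ge(1+J_k^0)/(1+N/K)$. The binomial count satisfies $\mathbb E(1+J_k^0)^{-r}\le r!/(N_0P'_k)^r$. Hence

$$\mathbb E\pi_t\le\frac1{r!}\,\mathbb E\sum_kP_k'\Big(\frac{TP'_k}{q_k}\Big)^r\le\Big(\frac{T(1+N/K)}{N_0}\Big)^r\le CK^{-1/2}.$$

Convexity of $\ell_0$ and the usual telescoping of $\|z_0^t-z_0^\star\|^2$ give, on every sample path,

$$\hat v\le\frac1T\sum_t[\ell_0(z_0^\star)+\mathsf c_t(z_0^\star)]+\frac2{\sqrt T}+\frac1{2T^{3/2}}\sum_t\|G_t\|^2.\tag{9}$$

The gradients have second moments at most $Ce^{18L}\le CK^{\omega/8}$. So do the martingale differences $\mathsf c_t(u)-\mathbb E_t\mathsf c_t(u)$ at $u=z_0^t$ and at $u=z_0^\star$. Combining (8), (9) and convexity of $F$ yields

$$F(\hat z_0)-C\mathcal R-\Delta\ \le\ \hat v\ \le\ v^\star+C\mathcal R+\Delta,\tag{10}$$

where $\Delta\ge0$ and $\mathbb E\Delta\le CK^{-1/2+\omega/4}\le CK^{-\omega/5}\mathcal R$. Taking expectations gives the first claim, and Markov's inequality gives the second.

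*Case (b).* By case (a) we may assume $N>K^{3/2}$. Put $L=\lceil\log(K)/4\rceil$, and let $J_k$ count the value $k$ in the whole dataset. Let $\hat Q_k(z_0)$ be the value $\mathsf c^{(J_k)}(z_0)$ of Proposition 3.1, averaged over all randomness except the data. Define

$$\hat F=\ell_0+\sum_k(J_k/N)\,\hat Q_k .$$

Condition on the covariates. The mean of $\hat F$ is within $C\beta(N/K)\le C\mathcal R$ of $\ell_0+\sum_k(J_k/N)Q(\cdot\,;P_k)$, by Jensen's inequality. Each observation with covariate $k$ receives expected weight at most $1/J_k$ in $X$. Changing one outcome therefore changes $\hat F(z_0)$ by at most $2\cdot22^{L/8}/N\le CK^{1/8}/N$.

Apply McDiarmid's inequality to the outcomes and Hoeffding's inequality to the covariates. At each $z_0$, the error $\hat F-F$ is a term bounded by $C\mathcal R$ plus a sub-Gaussian term of scale $CK^{1/8}/\sqrt N$.

Let $\hat z_0$ minimize $\hat F$ over an $N^{-1/2}$-net of $Z_0$ with at most $(3N)^{n_0}\le e^{\sqrt K}$ points, and put $\hat v=\hat F(\hat z_0)$. Since $F$ is $2$-Lipschitz, (10) holds with $\mathbb E\Delta\le CK^{3/8}/\sqrt N\le CK^{-1/9}\mathcal R$. Conclude as before. □

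### 3.4 Optimality

The lower bound uses priors with matching moments, as in Lepski et al. (1999) and Wu and Yang (2016). An error-correcting code supplies the dependence on $n$.

**Theorem 3.4.** *For all $N,K,n,n_0\ge1$ there are costs satisfying Assumption 1.2 for which every, possibly randomized, formulation has*

$$\sup_M\mathbb E[F(\hat z_0)-v^\star]\ge c\mathcal R,\qquad\sup_M\mathbb E|\hat v-v^\star|\ge c\mathcal R .$$

*If in addition $\mathbb P(F(\hat z_0)>\hat v)\le1/4$ for every $M$, then $\mathbb P(\hat v\ge v^\star+c\mathcal R)\ge1/2$ for some $M$.*

*Proof.* We take $Z_0=[0,1]$ and construct two priors on $M$ with the following properties.

* The two laws of the data are within $0.03$ in total variation.
* $F$ is linear with $F(0)=0$. With probability at least $0.99$, its slope is at least $c\mathcal R$ under prior $0$ and at most $-c\mathcal R$ under prior $1$.

These properties imply the theorem. On the good events, the optimal decisions are $0$ and $1$, and the optimal values are $0$ and at most $-c\mathcal R$. An accurate decision or estimate would therefore distinguish the priors. A valid guarantee must have $\hat v\ge0$ with probability at least $0.74$ under prior $0$, and hence at least $0.71$ under prior $1$.

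For bounded $K$, take $\ell_0=0$ and $\ell=z_0\xi$, where $\xi=\pm1$ has mean $\pm c/\sqrt N$. Now let $K$ be large, and put $L=\lceil\log K\rceil$ and $\bar\lambda=100N/K$. We may assume $\bar\lambda\ge1/L$, since increasing $N$ to that point keeps $\mathcal R$ of order one.

*The priors.* If $\bar\lambda\ge L$, set $m=8L$, $a=\sqrt{L/\bar\lambda}$ and $\gamma=0$.

Otherwise set $m=\lceil96\sqrt{\bar\lambda L}\rceil$ and $a=1$. Apply Lemma B.1 with $j_0=2m$, $D=16L$, $\eta=1/2$ and $t_0=\sqrt{\bar\lambda/L}$. Push the resulting measure forward by $\lambda=Lt^2$ and multiply it by $\bar\lambda/\lambda$. This gives a signed measure $\gamma$ on $[\bar\lambda,L]$ with

$$\int\lambda\,d|\gamma|\le\bar\lambda/2,\qquad\int\lambda^j\,d\gamma=\bar\lambda^j\quad(m<j\le8L).$$

In both cases $\epsilon:=a\min\{m^{-1/2},\sqrt n/m\}$ is of order $\mathcal R$, and $\epsilon\ge ca/L$.

Take $n'$, $Z$, $h$ and $\pi_0,\pi_1$ from Lemma B.2. For $b=0,1$ define a law of $(\lambda,t)$ by

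$$\Gamma_b=\frac{(\delta_{\bar\lambda}+\gamma_-)\otimes\pi_b+\gamma_+\otimes\pi_{1-b}}{1+\|\gamma\|}.$$

Draw $(\lambda_k,t_k)_{k\le K}$ independently from $\Gamma_b$. Give the covariate value $k$ probability proportional to $\lambda_k$ and conditional law $P_{at_k}$. Here $P_t(\pm e_i)=(1\pm t_i)/(2n')$ on the signed unit vectors of $\mathbb R^{n'}$.

*The data are indistinguishable.* The difference $\Gamma_1-\Gamma_0$ is proportional to $(\delta_{\bar\lambda}-\gamma)\otimes(\pi_1-\pi_0)$. It annihilates every monomial of degree $j\le8L$ in the vector $\lambda P_{at}$. For $j\le m$ this follows from the second factor, and for $j>m$ from the first.

Consider a Poisson process with intensity $\lambda P_{at}$. Write this intensity as $(1+f)\lambda^\circ P_0$, where $\lambda^\circ=\max\{\bar\lambda,L\}$. Then $\lambda^\circ P_0(f^2)\le L$. Under the intensity $\lambda^\circ P_0$, two such likelihood ratios have inner product $\exp(\lambda^\circ P_0(ff'))$. Expanding the exponential, the squared $L^2$ distance between the two mixtures is at most

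$$4\sum_{j>8L}L^j/j!\le4e^{-8L}.$$

Over all $K$ values, the total variation distance is thus at most $K^{-3}$. The total intensity is at least $100N$, so fewer than $N$ points occur with probability at most $0.011$. Otherwise, $N$ randomly chosen points form an independent sample from $M$. This proves the first property.

*The slopes differ.* Put

$$\bar h=\frac{\sum_k\lambda_k\,a\,h(t_k)}{\sum_k\lambda_k},\qquad\tau_b=\frac{\int\lambda\,a\,h(t)\,d\Gamma_b}{\int\lambda\,d\Gamma_b}.$$

The denominators of $\tau_0$ and $\tau_1$ agree and lie in $[\bar\lambda,3\bar\lambda/2]$. Lemma B.2 gives $\tau_1-\tau_0\ge c\epsilon$ and $\tau_b\le C\epsilon$.

Under prior $b$, the terms $\lambda_k(ah(t_k)-\tau_b)$ are independent, centered and bounded by $aL^2\bar\lambda$. Also $\sum_k\lambda_k\ge K\bar\lambda$. Hence $\mathbb E(\bar h-\tau_b)^2\le C\epsilon^2L^6/K$. For large $K$, with probability at least $0.99$,

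$$|\bar h-\tau_b|\le(\tau_1-\tau_0)/4.\tag{11}$$

Let $\tau=(\tau_0+\tau_1)/2$ and define

$$\ell_0(z_0)=\tau z_0/3,\qquad\ell(z_0,z,\xi)=\big(\operatorname{dist}(z,z_0Z)-\xi\cdot z\big)/3 .$$

These costs satisfy Assumption 1.2. Projecting $z$ onto $z_0Z\subseteq Z$ does not increase $\ell$. Therefore $F(z_0)=z_0(\tau-\bar h)/3$, and (11) gives the second property. □

## 4 Discussion

### 4.1 Continuous Covariates

Let the covariate have an arbitrary law on $[0,1]^d$, and let $0<s\le1$. Following Hajłasz (1996), call $M$ *$s$-smooth on average* if there is a function $H\ge0$ with $\mathbb EH(\tilde\xi')\le1$ such that

$$\sup_{z_0,z}\big|\mathbb E_{P_x}\ell(z_0,z,\tilde\xi)-\mathbb E_{P_{x'}}\ell(z_0,z,\tilde\xi)\big|\le(H(x)+H(x'))\,\|x-x'\|_\infty^s$$

for all $x,x'$ in a set of full covariate probability. A constant $H$ gives the Hölder condition.

**Corollary 4.1.** *Over costs satisfying Assumption 1.2 and laws that are $s$-smooth on average, the minimax regret for large $N$ is of order*

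$$N_{\rm eff}^{-s/(2s+d)},\qquad N_{\rm eff}=N\max\{1,\ (\log N)/n\}.$$

*For $d>2s$ this holds uniformly in $n$ and $n_0$. For $d\le2s$ it holds uniformly in $n$, with $n_0$ fixed. The constants depend on $d$ and $s$.*

*Proof.* Let $K=q^d$, with $q$ of order $N_{\rm eff}^{1/(2s+d)}$. For large $N$, the rate $\mathcal R$ is then of order $\sqrt{K/N_{\rm eff}}$.

For the upper bound take $q=\lceil N_{\rm eff}^{1/(2s+d)}\rceil$, and record only which of $K$ equal cubes contains the covariate. This increases $F$ by an amount between $0$ and $2q^{-s}$. Since $N\le K^{1+2s/d}$, Theorem 3.3(a) applies when $d>2s$. Otherwise (b) applies.

For the lower bound, place the $K$ values of Theorem 3.4 on a grid of spacing $1/q$. The smoothness inequality holds with $H=q^sah(t_k)$ at the $k$th point. On the event (11), $\mathbb EH=q^s\bar h\le Cq^s\mathcal R$. This is at most one for $q=\lfloor cN_{\rm eff}^{1/(2s+d)}\rfloor$. The testing argument uses only instances in that event. □

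Learning a plan costs at least order $N^{-s/(2s+d)}$ (Audibert and Tsybakov 2007). The first stage therefore does not escape the curse of dimensionality in the worst case. Its gain over this benchmark is exactly a factor $\max\{1,(\log N)/n\}$ in sample size. Since coarsening only increases $F$, the guarantee $F(\hat z_0)\le\hat v+C\mathcal R$ remains valid without any smoothness.

### 4.2 Equally Likely Covariates

The gain becomes polynomial when the covariate is uniform.

**Corollary 4.2.** *Fix $n$ and $0<\epsilon\le c$, and put $\alpha=\max\{\epsilon^2,\epsilon/\sqrt n\}$. Let Assumption 1.2 hold and let the $K$ covariate values be equally likely. For all large $K$, the sample complexity of expected regret $\epsilon$ lies between $K^{1-C\alpha}$ and $K^{1-c\alpha}$, whatever $n_0$.*

*Proof.* For the upper bound take $m=L=\lceil C/\alpha\rceil$, so that Proposition 3.1 gives $\epsilon/8$-cuts. In a Poisson sample of mean size $K^{1-1/(2m)}$, the number of values seen at least $m$ times tends to infinity in probability. List these values in random order. For fixed $T$, the first $T$ are within $o(1)$ in total variation of independent uniform draws. Take one gradient step for each. By (8) and (9), a sufficiently large $T$, independent of $K$ and $n_0$, gives regret at most $\epsilon$.

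For the lower bound use the construction of Theorem 3.4 with $a=1$, $\gamma=0$ and $m=\lfloor c/\alpha\rfloor$. The slopes then exceed a large multiple of $\epsilon$ in absolute value. A value seen at most $m$ times has the same law under both priors. If $N\le K^{1-2/m}$, the probability that some value is seen more often tends to zero. □

### 4.3 Limitations

We have no matching upper bound when $N>K^{2-\omega}$ and $n_0\log3N>\sqrt K$ both hold. The formulation in case (b) searches a net and is not efficient for large $n_0$. The lower bound in Corollary 4.1 is for the averaged class and is not claimed for its Hölder subclass. Finally, the constants in Theorem 2.4 are large, and we make no claim about performance at moderate $K$.

## A Proof of Lemma 2.2

We first remove the rare large weights. We then bound the complex density from above, and the real density from below, by the same large deviation rate.

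Write $\rho=\operatorname{Re}\theta$, $\kappa=|\theta|/\rho$ and $b=\rho/S'$, so that $b\ge\max\{b_0,\kappa^2\}$. Write $\sigma=\sigma_S$ and $\sigma'=\sigma_{S'}$.

**Large weights.** Put

$$A=2\log(e+S'/n),\qquad\vartheta=e^{-A/2}\le\min\{1/e,\ n/S'\},\qquad w_2=A/S',\qquad w_1=w_2/\sqrt b .$$

We have $e^{-\rho w_1/2}=\vartheta^{\sqrt b}\le e^{1-\sqrt b}\vartheta$. For large $b_0$ this gives

$$\kappa^2b^2e^{-\rho w_1/2}\le\vartheta/2.\tag{12}$$

Define

$$\Lambda=\mathbf 1\{w\le w_1\}\Lambda_\theta,\qquad\Lambda'=(1-\vartheta/2)\,\mathbf 1\{w\le w_2\}\Lambda_{S'}.$$

The density of $|\Lambda_\theta|$ with respect to $\Lambda_{S'}$ is $\kappa^2b^2e^{-(\rho-S')w}$. By (12) and direct integration,

$$|\Lambda_\theta-\Lambda|\le\Lambda_{S'}-\Lambda',\qquad\|\Lambda_{S'}-\Lambda'\|\le S'(\vartheta/2+\vartheta^2)\le n,\qquad\int w\,d\Lambda'\ge1-3\vartheta.\tag{13}$$

By (5), (13) and $\sigma'/\sigma\le S/S'$, it suffices to show for every $x$ that

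$$|\mathbb E_\Lambda[\varphi_S(x+Xg)]|\le e^{41n}(\sigma'/\sigma)^{n+1}\,\mathbb E_{\Lambda'}[\varphi_{S'}(x+Xg)].\tag{14}$$

**Comparison of exponents.** Let $\psi(h)=\int(e^{wh}-1)\,d\Lambda$ and $\psi_*(\alpha)=\int(e^{w\alpha}-1)\,d\Lambda'$. We claim that

$$\operatorname{Re}\psi(h)\le2\psi_*(\alpha)+40n\qquad\text{whenever }\operatorname{Re}h=2\alpha.\tag{15}$$

For $\alpha\ge0$ let $U(\alpha)=\int(e^{w\alpha}-1-w\alpha)\,d\Lambda'$. Since $A\ge2$, we have $\int w^2d\Lambda'\ge1/(2S')$, and so $U(\alpha)\ge\alpha^2/(4S')$. Also $3\vartheta\alpha\le\alpha^2/(8S')+18n$. Hence (13) gives

$$2\psi_*(\alpha)\ge2\alpha+U(\alpha)-36n\qquad(\alpha\ge0).\tag{16}$$

Suppose first that $\alpha\le\rho/4$. Without truncation,

$$\int(e^{wh}-1)\,d\Lambda_\theta=\frac{\theta^2}{\theta-h}-\theta .$$

Every $\zeta$ with $\operatorname{Re}\zeta>0$ satisfies $\operatorname{Re}(\theta^2/\zeta)\le\rho^2/\operatorname{Re}\zeta$, because

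$$\rho^2-\operatorname{Re}\zeta\,\operatorname{Re}(\theta^2/\zeta)=|\zeta|^2\big(\operatorname{Im}(\theta/\zeta)\big)^2 .$$

By (12), truncation changes the integral by at most $3\kappa^2\rho e^{-\rho w_1/2}\le n$. Taking $\zeta=\theta-h$ gives

$$\operatorname{Re}\psi(h)\le2\alpha+\frac{4\alpha^2}{\rho-2\alpha}+n .$$

For $0\le\alpha\le\rho/4$, the fraction is at most $8\alpha^2/(bS')\le U(\alpha)$, and (16) gives (15). For $\alpha\le0$, (15) follows from $S'\le\rho/2$ and $\Lambda'\le\Lambda_{S'}$:

$$\alpha+\frac{2\alpha^2}{\rho-2\alpha}\le\alpha+\frac{\alpha^2}{S'-\alpha}=\int(e^{w\alpha}-1)\,d\Lambda_{S'}\le\psi_*(\alpha).$$

Now suppose that $\alpha>\rho/4$, and put $v=\alpha w_2\ge bA/4\ge b/2$. Then

$$|\psi(h)|\le2\kappa^2\rho\,e^{2\alpha w_1}\le2b^2S'e^{2v/\sqrt b}.$$

The measure $\Lambda'$ gives mass at least $S'\vartheta/2\ge S'e^{-2v/b}/2$ to $\{w\ge w_2/2\}$. Hence $U(\alpha)\ge\frac14S'e^{v/2-2v/b}$. For large $b_0$ this exceeds $|\psi(h)|$, and (16) again gives (15).

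**Upper bound.** Let $s$ minimize the strongly convex function

$$\Phi(s)=s\cdot x+\tfrac12\sigma'^2\|s\|^2+\int\psi_*(s\cdot g)\,dP,$$

and put $I=-\Phi(s)$. Gaussian Fourier inversion gives

$$\varphi_S(p)=(2\pi)^{-n-1}\int_{\mathbb R^{n+1}}e^{\zeta\cdot p+\sigma^2\zeta\cdot\zeta/2}\,dt,\qquad\zeta=2s+\mathrm it .$$

Insert $p=x+Xg$, and use (5), (15) and $\sigma'^2\ge2\sigma^2$. This yields

$$|\mathbb E_\Lambda[\varphi_S(x+Xg)]|\le(2\pi\sigma^2)^{-(n+1)/2}e^{-2I+40n}.\tag{17}$$

**Lower bound.** Let $\Lambda''=e^{ws\cdot g}\Lambda'$. Completing the square gives

$$\mathbb E_{\Lambda'}[\varphi_{S'}(x+Xg)]=e^{-I}\,\mathbb E_{\Lambda''}[\varphi_{S'}(x+Xg+\sigma'^2s)].$$

Under $\Lambda''$, the last argument has mean $\nabla\Phi(s)=0$. Its second moment is $V=\int w^2\|g\|^2e^{\upsilon}\,d\Lambda'$, where $\upsilon=ws\cdot g$. Moreover,

$$I=s\cdot\nabla\Phi(s)-\Phi(s)\ge\int(\upsilon e^\upsilon-e^\upsilon+1)\,d\Lambda'.$$

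The integrand is nonnegative, and it is at least $e^\upsilon-2$ because $(2-\upsilon)e^\upsilon\le e$. Since $\int w^2d\Lambda'\le2/S'$, we obtain $V\le16(w_2^2I+4/S')$.

Next, $w_2^2\le4(e+S'/n)/S'^2\le\sigma'^2/8$. Therefore $V/(2\sigma'^2)\le I+n$, and Jensen's inequality gives

$$\mathbb E_{\Lambda'}[\varphi_{S'}(x+Xg)]\ge(2\pi\sigma'^2)^{-(n+1)/2}e^{-2I-n}.$$

Together with (17), this proves (14). □

## B Moment Matching

**Lemma B.1.** *Let $j_0,D\ge1$ be integers, $0<\eta<1$, and $0<t_0\le\min\{1,\eta j_0/(6D)\}$. There is a signed measure $\varsigma$ on $[t_0,1]$ with $\|\varsigma\|\le\eta$ such that $\int t^jd\varsigma=t_0^j$ for every $j\in[j_0,D]$ with the parity of $j_0$.*

*Proof.* Let $q$ be a combination of these monomials with supremum norm one on $[0,1]$. By parity it has norm one on $[-1,1]$. V. Markov's coefficient inequality (Rivlin 1990) bounds its $j$th coefficient by $D^j/j!\le(eD/j_0)^j$. Thus $|q|\le\sum_{j\ge1}(\eta/2)^j\le\eta$ on $[0,t_0]$.

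The supremum is therefore attained on $[t_0,1]$. So $q\mapsto q(t_0)$ has norm at most $\eta$ on a subspace of $C[t_0,1]$. The Hahn–Banach and Riesz theorems give $\varsigma$. □

**Lemma B.2.** *Let $n,m\ge1$ and $\epsilon_m=\min\{m^{-1/2},\sqrt n/m\}$. There are $n'\le n$, a symmetric polytope $Z$ in the unit ball of $\mathbb R^{n'}$, and laws $\pi_0,\pi_1$ on $[-1,1]^{n'}$ with equal moments up to total degree $m$, such that $h(t)=\max_{z\in Z}t\cdot z/n'$ satisfies*

$$\int h\,d\pi_1-\int h\,d\pi_0\ge c\,\epsilon_m,\qquad\int h\,d\pi_1\le C\epsilon_m .$$

*Proof.* We start in one dimension. Given $D$, take $\varsigma$ from Lemma B.1 with $j_0=1$, $\eta=1/80$ and $t_0=\eta/(6D)$. Put $\gamma=(t_0/t)\varsigma$. Every even polynomial $p$ of degree at most $D$ then satisfies $p(t_0)-p(0)=\int(p-p(0))\,d\gamma$. Normalize the measures

$$\delta_0+\gamma_++\|\gamma_-\|\delta_0\qquad\text{and}\qquad\delta_{t_0}+\gamma_-+\|\gamma_+\|\delta_0,$$

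and attach a random sign. The resulting laws $\alpha_0,\alpha_1$ have equal moments up to degree $D$, and

$$\int\big||t|-bt_0\big|\,d\alpha_b\le\eta t_0\qquad(b=0,1).\tag{18}$$

For $n=1$, take $D=m$, $Z=[-1,1]$ and $\pi_b=\alpha_b$.

For $n\ge2$, put $l=\min\{\lfloor n/2\rfloor,m\}$, $n'=2l$ and $D=\lceil10m/l\rceil$. We use the Gilbert–Varshamov argument. Take a maximal linear code in $\mathbb F_2^l$ with no nonzero word of weight at most $l/10$. Hamming balls of radius $l/10$ around its words cover the space, and each has at most $2^{0.47l}$ points. The dual code $\mathcal C_1$ therefore has at most $2^{0.47l}$ words.

Such balls around $\mathcal C_1$ cannot cover the space. Hence some coset $\mathcal C_0$ of $\mathcal C_1$ is at distance more than $l/10$ from it. A uniform word of either set is uniform on any $\lfloor l/10\rfloor$ coordinates.

For a word $x$ write $\bar x=(x,1-x)\in\{0,1\}^{2l}$. Under $\pi_b$, draw $x$ uniformly from $\mathcal C_b$, and then draw $t_i\sim\alpha_{\bar x_i}$ independently. A monomial of degree at most $m$ has at most $l/10$ exponents above $D$. Its conditional mean depends only on the corresponding bits, so its mean is the same under $\pi_0$ and $\pi_1$.

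Let $Z$ be the convex hull of the boxes $\{z:|z_i|\le\bar x_i/\sqrt l\}$ over $x\in\mathcal C_1$. Then

$$h(t)=\frac1{2l\sqrt l}\max_{x\in\mathcal C_1}\sum_i\bar x_i|t_i|.$$

By (18), the mean of the maximum is within $2\eta lt_0$ of $lt_0$ under $\pi_1$. Under $\pi_0$ it is at most $(9/10+2\eta)lt_0$. Both claims follow, since $t_0/\sqrt l$ is of order $\sqrt l/m$, which is of order $\epsilon_m$. □
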